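# Capacity allocation through pseudo-random layers: diffusions and directed polymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donier's capacity analysis predicts that pseudo-random activations carry capacity through a network by a Markov rule, so that it diffuses. We ask whether this holds when such an activation is obtained as a limit of actual functions. We take white Gaussian inputs and fixed weight matrices with linearly independent columns, and extend linear capacity to non-linear functions through the Gaussian covariance identity. For a family of activations oscillating on many scales, with limits taken layer by layer from the input upwards, we prove the Markov rule at every depth. Activations oscillating on a single scale decouple their outputs just as completely, but their capacity is described by a directed polymer in the slopes of the activation. We then let the depth $L$ grow, after the high-frequency limit. For an explicit activation and a two-tap convolution, the receptive field has width $L^{2/3}$ and a non-Gaussian Kardar–Parisi–Zhang profile. For a class of single-scale activations, circular residual layers of fixed width and strength $\sqrt\epsilon$ shatter capacity at depth $\log^2(1/\epsilon)$, where the Markov rule predicts $1/\epsilon$.

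## 1 Introduction

Capacity analysis [1] measures how a trained linear model shares its parameters among its inputs. Donier [2] carried it through non-linear layers $f(P^TY)$ by writing $f(z)=\eta(z)z$ and absorbing the multipliers $\eta$ into an augmented input space. For a *pseudo-random* activation, whose multiplier is white noise, he obtained the Markov rule

$$\kappa^0=D_1\cdots D_L\,\kappa^L,\qquad D_l=P_l\circ P_l. \tag{1}$$

Here $\kappa^l$ is the vector of capacities at layer $l$ and $\circ$ is the entrywise product. The rule gives a Gaussian receptive field of width $\sqrt L$, in agreement with the gradient computations of [4]. It also underlies the scaling laws for residual networks proposed in [3].

White noise has no measurable realisation, so a pseudo-random activation must be understood as a limit. Moreover, the augmented space ignores the information that the multipliers carry about the input, a difficulty raised in Appendix A of [2]. This suggests a question. *Take actual activations whose multipliers become independent, and measure capacity on the function that the network computes. Does (1) hold in the limit?*

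We answer it for white Gaussian inputs and fixed weights with linearly independent columns, using the extension of linear capacity given in Section 2.1. We construct two pseudo-random families. They agree for one layer and differ from two layers on:

1. For *many-scale* activations, with lower layers sent to their limit first, (1) holds (Theorem 4).
2. For *single-scale* activations, capacity is the average of a normalised product of random matrices, that is, of a directed polymer measure (Theorem 5).

Decoupling therefore does not determine how capacity propagates. In the second family, both applications made in [2] can fail. One activation gives a receptive field of width $L^{2/3}$ (Theorem 6). For every balanced activation (Section 2.4) whose slopes have a density and a second logarithmic moment, circular residual networks of fixed width shatter at a polylogarithmic depth (Theorem 7).

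Sums over paths and products of random matrices are familiar in the study of gradients [4, 5, 6], where the weights or gates are assumed random. Here the network is deterministic, and the disorder comes from the fine digits of its input.

Section 2 defines capacity and treats one layer. Section 3 treats several layers, and Section 4 turns to receptive fields and shattering. The two deep limits are proved in the appendices.

## 2 Capacity allocation of a pseudo-random layer

### 2.1 The problem

Let $Y$ be a standard Gaussian vector in $\mathbb R^n$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ for functions, and $|\cdot|$ is the Euclidean norm. The network is

$$x^0=Y,\qquad z^l=P_l^Tx^{l-1},\qquad x^l=f_l(z^l)=\eta^l\odot z^l,\qquad 1\le l\le L.$$

Each $P_l\in\mathbb R^{n_{l-1}\times n_l}$ has **linearly independent columns of unit length**.

We call a family of activations *pseudo-random* if two things hold in the limit. First, the multipliers $\eta^l_j$ become centred variables of variance one, independent of each other and of $Y$. Second, the augmented covariance $\mathbb E[\eta^l_j\eta^l_kx^{l-1}_ax^{l-1}_b]$ tends to $\delta_{jk}\delta_{ab}$. This is the situation in which [2] derives (1).

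We need a notion of capacity that depends only on the function computed. Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials and $|\alpha|=\sum_i\alpha_i$. Define

$$Q_i\,\mathrm{He}_\alpha=\frac{\alpha_i}{|\alpha|}\,\mathrm{He}_\alpha\quad(\alpha\ne0),\qquad Q_i1=0,\qquad q_i(g)=\langle g,Q_ig\rangle .$$

Then $0\le Q_i\le 1$ and $\sum_iq_i(g)=\operatorname{Var}g$. For smooth $g$ with square-integrable gradient,

$$q_i(g)=\int_0^1\mathbb E\big[\overline{\partial_ig(Y)}\,\partial_ig(Y_t)\big]\,dt, \tag{2}$$

where $Y_t$ is a copy of $Y$ with correlation $t$. This is the $i$-th term of the classical covariance identity [7]. If all inputs are revealed at the same rate as Brownian motions, $q_i(g)$ is the part of the variance of $g$ revealed by input $i$. Every ridge function $f(p\cdot Y)$ with $|p|=1$ gives that input the fraction $p_i^2$.

As in [2], only the last layer $A^Tx^L$ is learned. Let the columns of $K$ be an orthonormal basis of the directions in which $A$ can vary, so that $\kappa^L_j=|K^Te_j|^2$. Let $(g_a)$ be an orthonormal basis of the span of the centred components of $K^Tx^L$. The **capacity of input $i$** is

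$$\kappa^0_i=\sum_aq_i(g_a).$$

For linear models with white inputs, this is the capacity of [1]. For non-linear models it replaces the augmented-space formula, which returns (1) for every pseudo-random family.

We say that a family has **transfer matrix** $T$ if $T$ is column-stochastic and

$$\langle x^L_k,Q_ix^L_j\rangle\longrightarrow\delta_{jk}T_{ij}\qquad\text{for all }i,j,k.$$

Summing over $i$ shows that the covariance of $x^L$ then tends to the identity. Hence $\kappa^0\to T\kappa^L$ for every $K$. The question is whether $T=D_1\cdots D_L$.

### 2.2 The capacity of an oscillation

A rapid oscillation allocates its capacity along its wave vector. The following lemma is an elementary Gaussian version of the principle behind H-measures [8]. Write $\mathsf e(\theta)=\exp(2\pi\mathrm i\theta)$.

**Lemma 1.** *Let $\lambda\to\infty$. For each $\lambda$, let $c\in C_c^\infty(\mathbb R^n)$ be supported in a fixed ball. Let $\psi$ be a smooth real function and $w$ a vector field, both defined near the support of $c$. Suppose that, uniformly on this support,*

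$$|c|+|w|=O(1),\quad\nabla\psi=\lambda(w+o(1)),\quad\nabla c=o(\lambda),\quad|\nabla^2c|+|\nabla^2\psi|=o(\lambda^2).$$

*Then $g=|w|^2c\,\mathsf e(\psi)$ satisfies $\mathbb Eg\to0$ and $\|Q_ig-w_i^2c\,\mathsf e(\psi)\|\to0$.*

*Proof.* Put $\mathcal N_i=-\partial_i^2+y_i\partial_i$ and $\mathcal N=\sum_i\mathcal N_i$. Since $\mathcal N_i\mathrm{He}_\alpha=\alpha_i\mathrm{He}_\alpha$, every $u\in C_c^\infty$ satisfies $\mathbb E\,\mathcal Nu=0$ and $Q_i\mathcal Nu=\mathcal N_iu$.

Take $u=(2\pi\lambda)^{-2}c\,\mathsf e(\psi)$. Differentiation gives $\mathcal N_iu=w_i^2c\,\mathsf e(\psi)+o(1)$ uniformly, so $\mathcal Nu=g+o(1)$. Both claims follow because $Q_i$ is bounded. ∎

We will also use a standard consequence of weak convergence. Suppose that $(Y,\theta)$ converges in law to $(Y,\vartheta)$, where $\theta$ and $\vartheta$ lie in a torus. Then

$$\mathbb E\,X(Y,\theta)\to\mathbb E\,X(Y,\vartheta) \tag{3}$$

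for every $X$ that is bounded by a polynomial in $|Y|$ and almost everywhere continuous for the limit law.

### 2.3 Many-scale activations

The first family is $f(z)=z\,\eta(z)$, with $f(0)=0$ and

$$\eta(z)=\sqrt{2/R}\,\sum_{r=1}^R\cos\big(2\pi\omega^r\log|z|\big). \tag{4}$$

These activations are continuous and odd. We write $\operatorname{Lim}$ for $\lim_{R\to\infty}\lim_{\omega\to\infty}$. That lacunary sums become Gaussian is classical [9]. We need to know where their capacity goes.

**Proposition 2.** *Let $P\in\mathbb R^{n\times m}$ have linearly independent columns $p_j$ of any length. Put $z=P^TY$ and $\eta_j=\eta(z_j)$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, independent of $Y$.*

*(a) If $F$ is almost everywhere continuous and of polynomial growth, then $\operatorname{Lim}\mathbb EF(Y,\eta)=\mathbb EF(Y,\zeta)$.*

*(b) If moreover $F$ is continuous and $\mathbb EF(y,\zeta)=0$ for every $y$, then*

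$$\operatorname{Lim}\,q_i\big(F(Y,\eta)\big)=\sum_j\frac{P_{ij}^2}{|p_j|^2}\;\mathbb E\,q_j\big(F(Y,\cdot)\big),$$

*where $q_j$ on the right acts in the variable $\zeta$.*

Part (b) is the Markov rule for one layer, whatever is computed downstream. It is a form of the universality suggested at the end of Section 2.5 of [2].

*Proof.* **The limit $\omega\to\infty$.** Put $\theta_{jr}=\omega^r\log|z_j|$. For a non-zero $k\in\mathbb Z^{m\times R}$, call the largest $r$ with $k_{\cdot r}\neq0$ the *top level* of $k$. For that $r$, set

$$w_k=\sum_jk_{jr}\,p_j/z_j.$$

This vector is non-zero by linear independence.

Let $b$ be smooth with compact support in $\{\prod_jz_j\ne0\}$. Lemma 1 applies with $\lambda=\omega^r$, $\psi=k\cdot\theta$ and $c=b/|w_k|^2$. It gives $\mathbb E[b\,\mathsf e(k\cdot\theta)]\to0$. Hence $(Y,\theta\bmod1)$ converges in law to $(Y,\vartheta)$, with $\vartheta$ uniform and independent of $Y$.

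Put $\zeta^R_j=\sqrt{2/R}\sum_r\cos2\pi\vartheta_{jr}$. These variables have densities, are uniformly sub-Gaussian, and converge in law to $\zeta$. This proves (a).

Now expand $\Phi=F(Y,\zeta^R)=\sum_k\Phi_k(Y)\,\mathsf e(k\cdot\vartheta)$, and approximate it in $L^2$ by finite sums with coefficients $b$ as above. By (3), the approximation error at $(Y,\theta)$ converges to the error at $(Y,\vartheta)$. By Lemma 1, $Q_i$ acts asymptotically on mode $k\ne0$ as multiplication by $w_{k,i}^2/|w_k|^2$. Cross terms vanish by (3) and the self-adjointness of $Q_i$. Therefore

$$\lim_{\omega\to\infty}q_i\big(F(Y,\eta)\big)=q_i(\Phi_0)+\sum_{k\ne0}\mathbb E\Big[|\Phi_k|^2\,\frac{w_{k,i}^2}{|w_k|^2}\Big]. \tag{5}$$

**The limit $R\to\infty$.** If the top level of $k$ has only one non-zero entry, at neuron $j$, then $w_k$ is parallel to $p_j$. These modes have total squared norm

$$V_j^R(F)=\sum_{r=1}^R\big\|\mathbb E[\Phi\mid\mathcal F_{r-1},\vartheta_{jr}]-\mathbb E[\Phi\mid\mathcal F_{r-1}]\big\|^2,$$

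where $\mathcal F_r$ is generated by $Y$ and the levels up to $r$. We claim that $V_j^R(F)\to\mathbb E\,q_j(F(Y,\cdot))$ for every continuous $F$ of polynomial growth, centred or not.

Both sides are non-negative quadratic forms. They are bounded by $\|F(Y,\zeta^R)\|^2$ and by its limit $\|F(Y,\zeta)\|^2$, respectively. By density, it suffices to compare the associated sesquilinear forms on functions $b(y)e^{\mathrm is\cdot\zeta}$. The factors $b$ are common to both sides, so we drop them. Let

$$\chi(u)=\mathbb E\exp\big(\mathrm iu\sqrt{2/R}\cos2\pi\vartheta_{11}\big)=1-\frac{u^2}{2R}+O(R^{-2}).$$

For frequencies $s$ and $s'$, the $r$-th term is

$$\big[\chi(s_j-s_j')-\chi(s_j)\chi(s'_j)\big]\prod_{a\ne j}\chi(s_a)\chi(s_a')\prod_a\chi(s_a-s_a')^{r-1}\big(\chi(s_a)\chi(s_a')\big)^{R-r}.$$

The bracket equals $s_js_j'/R+O(R^{-2})$. The sum over $r$ therefore tends to

$$s_js_j'\int_0^1\exp\Big(-\tfrac12|s|^2-\tfrac12|s'|^2+t\,s\cdot s'\Big)dt,$$

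which is the value given by (2). This proves the claim.

Since $F$ is centred in $\zeta$, we get $\sum_jV_j^R(F)\to\|F(Y,\zeta)\|^2=\lim_R\|\Phi\|^2$. All other modes, including $k=0$, thus have vanishing total norm. Now (5) gives (b). ∎

### 2.4 Single-scale activations

A **profile** is a bounded function $h$ on $\mathbb R/\mathbb Z$ such that

- outside a finite set $\mathcal S$, $h$ is smooth and $h'\neq0$;
- $\int h=0$ and $\int h^2=1$.

Jumps are allowed at the points of $\mathcal S$. The second family is

$$f(z)=z\,h(\omega\log|z|),\qquad f(0)=0,\qquad\omega\to\infty. \tag{6}$$

For uniform $\vartheta$, we call $\xi=h'(\vartheta)$ the **slope**. The profile is **balanced** if

$$\mathbb E[h(\vartheta)\mid\xi]=0,\qquad\mathbb E[h(\vartheta)^2\mid\xi]=1.$$

The straight sawtooth and the triangle wave, with range $[-\sqrt3,\sqrt3]$, are balanced. Bending the sawtooth gives many more examples.

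**Lemma 3.** *Every law on $(0,\infty)$ with a smooth positive density and mean $2\sqrt3$ is the slope law of a balanced profile.*

*Proof.* Let $\xi$ have the given law, and let $\xi^*$ have its size-biased law. Put $\gamma(u)=3u-u^3$, and let $U$ be uniform on $[-\sqrt3,\sqrt3]$. Let $\sigma:(0,2)\to(0,\infty)$ be the smooth increasing map that sends the law of $|\gamma(U)|$ to that of $\xi^*$.

Define $h$ on $(0,1)$ as the inverse of

$$u\longmapsto\int_{-\sqrt3}^u\frac{dv}{\sigma(|\gamma(v)|)}.$$

The full integral equals $2\sqrt3\,\mathbb E[1/\xi^*]=1$, as required. Outside finitely many points, $h$ is smooth and $h'=\sigma(|\gamma(h)|)$.

For bounded $\varphi$, put $\tilde\varphi=(\varphi\circ\sigma)/\sigma$. For bounded $\rho$, a change of variables gives

$$\int_0^1\varphi(h')\,\rho(h)\,d\theta=\int_{-\sqrt3}^{\sqrt3}\tilde\varphi(|\gamma(u)|)\,\rho(u)\,du .$$

For $\rho=1$, the right side is $2\sqrt3\,\mathbb E[\varphi(\xi^*)/\xi^*]=\mathbb E\varphi(\xi)$. For $\rho(u)=u$, it vanishes by parity. For $\rho(u)=1-u^2=\gamma'(u)/3$, it vanishes because $\gamma(-\sqrt3)=\gamma(\sqrt3)$. ∎

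Running this $h$ forwards and then backwards, at double speed, gives a continuous balanced profile with slope $\pm2\xi$.

## 3 Multiple pseudo-random layers

### 3.1 Many scales: the Markov rule

**Theorem 4.** *Let layer $l$ use the activation (4) with its own parameters $(\omega_l,R_l)$. Take $\operatorname{Lim}$ first in layer $1$, then in layer $2$, and so on. This family is pseudo-random, and its transfer matrix is $D_1\cdots D_L$.*

*Proof.* Fix $A\in\mathbb R^{n_L}$, and let $F_l(x)$ be the output $A^Tx^L$ as a function of $x^l=x$. It is continuous and odd, it satisfies $|F_l(x)|\le C|x|$, and it depends only on the layers above $l$. Define

$$U^l_a(z)=q_a\big(\zeta\mapsto F_l(z\odot\zeta)\big).$$

We want the limit of $U^0_i(\mathbf 1)$, and we know that $U^L_a(z)=A_a^2z_a^2$.

Introduce the Markov chain

$$Z^0=\mathbf 1,\qquad Z^{l+1}=P_{l+1}^T(Z^l\odot\zeta^l),$$

with independent standard Gaussian vectors $\zeta^l$. Almost surely, no coordinate of $Z^l$ vanishes.

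Given $Z^l$, apply Proposition 2(b) to the matrix $\operatorname{diag}(Z^l)P_{l+1}$ and the function $(\zeta^l,\zeta^{l+1})\mapsto F_{l+1}(Z^{l+1}\odot\zeta^{l+1})$. This function is odd in $\zeta^{l+1}$, hence centred. Taking $\operatorname{Lim}$ in layer $l+1$ gives

$$\operatorname{Lim}U^l_a(Z^l)=\sum_b\rho_l(a,b)\,\mathbb E\big[U^{l+1}_b(Z^{l+1})\mid Z^l\big],$$

where

$$\rho_l(a,b)=\frac{(Z^l_a)^2\,(D_{l+1})_{ab}}{\mathbb E[(Z^{l+1}_b)^2\mid Z^l]}\in[0,1].$$

These limits pass through expectations over $Z^l$. Indeed $U^l_a(z)\le CR_{l+1}|z|^2$ uniformly in $\omega_{l+1}$. Its limit in $\omega_{l+1}$ is at most $C|z|^2$ uniformly in $R_{l+1}$, because $\mathbb E(\zeta^R_b)^2=1$. The iterated limit of $U_i^0(\mathbf 1)$ is therefore

$$\sum_{i_1,\dots,i_L}A_{i_L}^2\,\mathbb E\big[\rho_0(i,i_1)\cdots\rho_{L-1}(i_{L-1},i_L)\,(Z^L_{i_L})^2\big].$$

Conditioning on the chain up to time $L-1$ cancels the denominator of $\rho_{L-1}$ and leaves $(D_L)_{i_{L-1}i_L}(Z^{L-1}_{i_{L-1}})^2$. Repeating this step gives $\sum_j(D_1\cdots D_L)_{ij}A_j^2$. Polarising in $A$ gives the transfer matrix.

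Pseudo-randomness follows by applying Proposition 2(a) layer by layer in the same way. The multipliers of higher layers are bounded and almost everywhere continuous functions of the lower ones. This is because all pre-activations have densities: each $P_l^T$ is onto, and each $f_l$ is analytic and non-constant on either side of $0$. ∎

### 3.2 One scale: a directed polymer

Attach independent uniform phases $\vartheta^l_j$ to the neurons. Put $H_l=\operatorname{diag}h(\vartheta^l)$ and $\Xi_l=\operatorname{diag}h'(\vartheta^l)$, and define

$$M^l=P_1H_1P_2\cdots H_{l-1}P_l,\qquad G^l=P_1\Xi_1P_2\cdots\Xi_{l-1}P_l .$$

Write $M=M^L$ and $G=G^L$, with columns $M_j$ and $G_j$.

**Theorem 5.** *Let every layer use the activation (6), with the same profile $h$ and the same $\omega\to\infty$. This family is pseudo-random, and its transfer matrix is*

$$T_{ij}=\mathbb E\Big[|M_j|^2\,\frac{G_{ij}^2}{|G_j|^2}\Big].$$

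*If $h$ is balanced, then*

$$T_{ij}=\mathbb E\Big[\frac{G_{ij}^2}{|G_j|^2}\Big]. \tag{7}$$

*Proof.* Let $\theta^l_j=\omega\log|z^l_j|$, with the value $0$ if $z^l_j=0$. Put $\Theta_l=(Y,\theta^1,\dots,\theta^{l-1})$, with the phases taken modulo $1$. Evaluating the matrices at these phases gives the exact identity $z^l=(M^l)^TY$.

Let $\Omega_l$ be the set of $(y,\vartheta^1,\dots,\vartheta^{l-1})$ such that no phase lies in $\mathcal S$ and no coordinate of $(M^k)^Ty$ vanishes for $k\le l$. This set is open. It has full measure because $h\ne0$ almost everywhere. On $\Omega_l$ the matrix $G^l$ is injective.

**Test functions.** The map $Y\mapsto\Theta_l$ is smooth on the open set $\Theta_l^{-1}(\Omega_l)$.

The preimage of a compact subset of $\Omega_l$ is compact. To see this, take a convergent sequence of inputs in the preimage, and pass to a subsequence along which $\Theta_l$ converges in that compact set. At the limiting input, $z^1$ has no zero coordinate, so $\theta^1$ is continuous there and avoids $\mathcal S$. The same then holds for $z^2$ and $\theta^2$, and so on.

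Consequently $b\circ\Theta_l\in C_c^\infty(\mathbb R^n)$ whenever $b\in C_c^\infty(\Omega_l)$.

**Derivatives.** Since $f'=h+\omega h'$, the chain rule gives

$$\nabla z^l=P_1(H_1+\omega\Xi_1)P_2\cdots(H_{l-1}+\omega\Xi_{l-1})P_l,\qquad\nabla\theta^l_j=\omega^l\Big(\frac{G^l_j}{z^l_j}+O(1/\omega)\Big).$$

The last bracket is a polynomial in $1/\omega$ whose coefficients are smooth functions on $\Omega_l$, evaluated at $\Theta_l$. Each derivative in $Y$ of a smooth function of $\Theta_l$ therefore costs at most $O(\omega^{l-1})$ on compact subsets of $\Omega_l$. In particular, $\nabla^2\theta^l_j=O(\omega^{2l-1})$ there.

For a non-zero $k\in\mathbb Z^{n_l}$, the vector $w=\sum_jk_jG^l_j/z^l_j$ does not vanish on $\Omega_l$. Lemma 1 therefore applies with

$$\lambda=\omega^l,\qquad\psi=k\cdot\theta^l,\qquad c=(b/|w|^2)\circ\Theta_l. \tag{8}$$

**Decoupling.** The first conclusion of Lemma 1 is $\mathbb E[b(\Theta_l)\,\mathsf e(k\cdot\theta^l)]\to0$. By induction on $l$, the vector $\Theta_{L+1}$ converges in law to $(Y,\vartheta^1,\dots,\vartheta^L)$, with phases independent of $Y$. By (3), the family is pseudo-random.

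**Capacity.** The feature $x^L_j$ is the function $X_j=(M_j\cdot Y)\,h(\vartheta^L_j)$ evaluated at $\Theta_{L+1}$. Since $\int h=0$, we can approximate $X_j$ in $L^2$ by finite sums

$$\sum_{k\in\mathbb Z\setminus\{0\}}b_k\,\mathsf e(k\vartheta^L_j),\qquad b_k\in C_c^\infty(\Omega_L).$$

For every term, the vector $w$ in (8) is parallel to $G_j$. So $Q_i$ acts asymptotically on every term as multiplication by the same function $\pi_{ij}=G_{ij}^2/|G_j|^2$. Using (3) for the approximation error, we obtain

$$\|Q_ix^L_j-\pi_{ij}(\Theta_L)\,x^L_j\|\to0 .$$

One more use of (3) gives

$$\langle x^L_k,Q_ix^L_j\rangle\to\mathbb E[\pi_{ij}X_jX_k]=\delta_{jk}\,\mathbb E\big[\pi_{ij}|M_j|^2\big].$$

Finally, expand $M_{ij}$ as a sum over paths. Distinct paths are uncorrelated, so $\mathbb EM_{ij}^2=(D_1\cdots D_L)_{ij}$. Hence $\mathbb E|M_j|^2=1$, and $T$ is column-stochastic. If $h$ is balanced, the same computation holds conditionally on all the slopes, which gives (7). ∎

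### 3.3 Comparing the two rules

The entry $G_{ij}$ sums, over the paths from output $j$ to input $i$, the product of the weights and slopes along the path. It is the partition function of a directed polymer, possibly with signs. For centred slopes of finite variance,

$$(D_1\cdots D_L)_{ij}=\frac{\mathbb E\,G_{ij}^2}{\mathbb E\,|G_j|^2}.$$

The Markov rule thus averages before normalising, while (7) normalises before averaging.

For $L=1$, every profile gives $T=D_1$. For larger $L$, two profiles with the *same* uniform multiplier law already behave differently.

- **Triangle wave.** The slopes are symmetric signs, up to scale. If every $P_l$ has orthonormal columns, $|G_j|$ is constant and (1) holds.
- **Straight sawtooth.** The slope is constant, so $T_{ij}$ is proportional to $(P_1\cdots P_L)_{ij}^2$ in each column. The layers are fully decoupled, yet each output allocates its capacity as in the *linear* network with the same weights.

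For example, take

$$P_1=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad P_2=\tfrac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.$$

The triangle wave gives the allocation $(\frac12,\frac12)$, and the sawtooth gives $(1,0)$.

## 4 Applications to deep networks

In this section $T$ is the matrix (7). The limit $\omega\to\infty$ has therefore been taken before the depth grows.

### 4.1 A receptive field of width $L^{2/3}$

Consider the two-tap convolution with $L+1$ inputs and one output:

$$z^l_j=\frac{x^{l-1}_j+x^{l-1}_{j+1}}{\sqrt2},\qquad0\le j\le L-l .$$

The Markov rule gives a binomial receptive field of variance $L/4$.

**Theorem 6.** *Fix $\mu>1$. Let $h$ be the profile given by Lemma 3 for the inverse-gamma law of shape $\mu$, rescaled to have mean $2\sqrt3$. Let $I_L\in\{0,\dots,L\}$ be distributed according to the single column of $T$. There is a constant $c_\mu>0$ such that, as $L\to\infty$,*

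$$\frac{I_L-L/2}{c_\mu L^{2/3}}\longrightarrow X^*=\operatorname*{argmax}_{y\in\mathbb R}\big(\mathcal A(y)-y^2\big)$$

*in law and with all moments, where $\mathcal A$ is the Airy$_2$ process. In particular, $\operatorname{Var}I_L$ is asymptotic to a positive multiple of $L^{4/3}$.*

The maximiser $X^*$ is almost surely unique [10]. Its law is the polymer endpoint distribution of [11], whose tails decay like $e^{-c|y|^3}$ [12]. Both the width and the shape thus differ from the Gaussian field of [2, 4].

The proof is in Appendix A. It identifies $G$ with Seppäläinen's log-gamma polymer [13] and uses known asymptotics for that model.

### 4.2 Residual layers shatter at depth $\log^2(1/\epsilon)$

Fix a width $n\ge2$. Let $W$ be a real circulant matrix with zero diagonal, whose non-zero entries define a strongly connected graph. Use in every layer

$$P=\frac{I+\sqrt\epsilon\,W}{\sqrt{1+\epsilon|We_1|^2}} .$$

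Then $P\circ P=I+\epsilon\Delta+O(\epsilon^2)$ for a fixed matrix $\Delta$, which is the residual scaling of [2, 3]. Under the Markov rule, capacity stays in place while $L\ll1/\epsilon$, and $T\to e^\Delta$ when $L\sim1/\epsilon$.

**Theorem 7.** *Let $h$ be any balanced profile whose slope has a density and satisfies $\mathbb E\log^2|\xi|<\infty$. Let $\epsilon\to0$ with $n$ and $W$ fixed, and let $L$ depend on $\epsilon$.*

1. *If $L/\log^2(1/\epsilon)\to0$, then $T\to I$.*
2. *If $L/\log^2(1/\epsilon)\to\infty$, then $T_{ij}\to1/n$ for all $i,j$.*

The slopes may take both signs, and Section 2.4 provides continuous examples. At $L=1/\epsilon$, every output spreads its capacity uniformly, whatever $W$ is. For these activations, preserving locality at depth $L$ requires residual weights of size $e^{-\Omega(\sqrt L)}$, in place of $1/\sqrt L$.

The mechanism is that the logarithms of the slopes perform random walks. After about $\log^2(1/\epsilon)$ layers, their fluctuations outweigh the cost $\sqrt\epsilon$ of moving to another site. The same logarithmic scale is known for nearly diagonal $2\times2$ random transfer matrices [14]. The proof is in Appendix B.

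## 5 Conclusion

For white Gaussian inputs and the capacity of Section 2.1, pseudo-randomness does not determine capacity beyond one layer. Many-scale activations realise Donier's Markov rule. Single-scale activations satisfy the same decoupling hypothesis and lead to a directed polymer. This can change the receptive-field exponent from $1/2$ to $2/3$, and the shattering depth from $1/\epsilon$ to $\log^2(1/\epsilon)$.

These results concern high-frequency limits, where our capacity records the directions in which the input must be known most precisely. We make no claim about ReLU networks, or about growing depth at a fixed frequency. We prove the exponent $2/3$ only for inverse-gamma slopes. Extending it to general slopes is a form of the universality problem for directed polymers.

## Appendix A. The receptive field: proof of Theorem 6

Formula (7) does not change when the slopes are rescaled, so we take them to be standard inverse-gamma variables. Place neuron $j$ of layer $l$ at $(j,L-l-j)\in\mathbb Z^2$, and extend the slopes to an i.i.d. field on the quadrant.

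Let $\mathcal Z(u,v)$ be the sum, over up-right paths from the origin to $(u,v)$, of the product of the slopes after the origin. Set it to zero outside the quadrant. Then

$$2^{L/2}G_i=\mathcal Z(i,L-1-i)+\mathcal Z(i-1,L-i). \tag{9}$$

We can sample $I_L$ by first drawing the slopes and then choosing $i$ with probability proportional to $G_i^2$.

We use two known results, with constants depending on $\mu$.

**(A) Scaling limit** ([15, Theorem 1.6], with the starting point fixed). There are $a,b>0$ and $p\in\mathbb R$ such that, as $N\to\infty$ through even integers,

$$aN^{-1/3}\Big(\log\mathcal Z(tN+bN^{2/3}y,\;tN)-p\,(2tN+bN^{2/3}y)\Big),$$

interpolated between lattice points, converges in law locally uniformly in $(y,t)\in\mathbb R\times(0,\infty)$. The limit is continuous and equals $\mathcal A(y)-y^2$ at $t=1$.

**(B) Tail bounds** ([16], as restated in [17, Propositions 2.2 and 2.4]). There are $c>0$ and $\Lambda\in\mathbb R$ such that, for all large $N$ and all $t\ge1$,

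$$\mathbb P\big(\log\mathcal Z(N,N)\le\Lambda N-tN^{1/3}\big)\le e^{-ct},$$

$$\mathbb P\Big(\log\sum_{|k|>tN^{2/3}}\mathcal Z(N+k,N-k)\ge\Lambda N-ct^2N^{1/3}\Big)\le e^{-ct}.$$

The references differ on whether the first and last weights of a path are counted. This affects logarithms only by $O(\log N)$ on the event introduced next.

**Tails.** Fix $K>0$. For large enough $C$, with probability at least $1-L^{-K}$, all slopes within distance $L+2$ of the origin lie in $[L^{-C},L^C]$. On this event, changing an end weight or extending a path by a bounded number of steps costs only a power of $L$.

Apply (B) with $N=\lceil L/2\rceil$, using a small multiple of $t^2$ in the first inequality. For $t\ge t_0$ and large $L$, after decreasing $c$, we obtain

$$\max_{|i-L/2|>tL^{2/3}}G_i\le e^{-ct^2L^{1/3}}\max_iG_i$$

outside an event of probability $2e^{-ct}+L^{-K}$. Therefore

$$\mathbb P\big(|I_L-L/2|>tL^{2/3}\big)\le2e^{-ct}+L^{-K}+(L+1)e^{-2ct^2L^{1/3}}. \tag{10}$$

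The left side vanishes for $t>L^{1/3}$, and $K$ is arbitrary. Hence every moment of $(I_L-L/2)/L^{2/3}$ is bounded in $L$.

**Convergence.** Take $N=2\lfloor L/4\rfloor$ in (A). On any window $|i-L/2|=O(L^{2/3})$, the points in (9) have $t=1+O(L^{-1/3})$. The centring is the same at all these points, because it is proportional to the number of steps.

A sum of two positive terms is within a factor of two of their maximum. So, with $c_\mu=2^{-5/3}b$ and suitable deterministic numbers $d_L$,

$$aN^{-1/3}\log G_{\lfloor L/2+c_\mu L^{2/3}y\rfloor}-d_L\longrightarrow\mathcal A(y)-y^2$$

in law, locally uniformly. By Skorokhod's theorem, we may assume that the convergence is almost sure.

Fix $\delta>0$ and a window $|y|\le t$, and consider the event $|X^*|<t$. Since the maximiser is unique, there is a random $c'>0$ such that, for large $L$, every index in the window with $|y-X^*|>\delta$ satisfies

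$$G_i\le e^{-c'L^{1/3}}\max_kG_k .$$

There are at most $L+1$ such indices, so their total conditional probability tends to zero. By (10), the probability of falling outside the window is small when $t$ is large. Letting $t\to\infty$ and $\delta\to0$ proves convergence in law. The moment bounds then give convergence of all moments. ∎

## Appendix B. Shattering: proof of Theorem 7

Formula (7) is invariant under scaling, so we may take $P=I+\sqrt\epsilon W$ and $\mathbb E\log|\xi|=0$. The variance of $\log|\xi|$ is positive because $\xi$ has a density. Column $j$ of $G$ is obtained from $Pe_j$ by $L-1$ independent steps $u\mapsto P\Xi u$. Write $\ell=\log(1/\epsilon)$. Matrix norms are operator norms.

**A block estimate.** Consider $\tau\le\lceil\ell^2\rceil$ consecutive steps, numbered in the order in which they are applied. Put

$$B=P\Xi_\tau\cdots P\Xi_1,\qquad B_0=\Xi_\tau\cdots\Xi_1,\qquad S_i(t)=\sum_{s\le t}\log|(\Xi_s)_{ii}| .$$

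For fixed $K\ge0$, let $\mathcal E_K$ be the event that, for all $t\le\tau$,

$$|S_1(t)-K\ell t/\tau|\le\ell/20,\qquad|S_i(t)|\le\ell/20\quad(i\ne1).$$

On this event, a product of $s$ consecutive matrices $\Xi$ has norm at most $\epsilon^{-Ks/\tau-1/10}$.

Expand $B$ in powers of $\sqrt\epsilon W$. There are at most $\tau^r$ terms of order $r$, each containing at most $r+1$ such products. Hence

$$\|B-B_0\|\le\epsilon^{-K-1/10}\sum_{r\ge1}(C\tau\epsilon^{2/5})^r=O(\ell^2\epsilon^{3/10-K}). \tag{11}$$

Since $|(B_0)_{11}|\ge\epsilon^{1/20-K}$, the top singular value of $B$ satisfies $s_1\ge\frac12\epsilon^{1/20-K}$ for small $\epsilon$.

Now make the same expansion in the second exterior power, where $\wedge^2P=I+O(\sqrt\epsilon)$. A product of $s$ consecutive matrices $\wedge^2\Xi$ has norm at most $\epsilon^{-Ks/\tau-1/5}$, because site $1$ occurs at most once in a pair of distinct sites. Therefore

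$$s_1s_2=\|\wedge^2B\|\le\epsilon^{-K-1/5}\sum_{r\ge0}(C\tau\epsilon^{3/10})^r\le2\epsilon^{-K-1/5}.$$

Dividing by $s_1^2$ gives, on $\mathcal E_K$ and for small $\epsilon$,

$$s_2/s_1\le8\epsilon^{K-3/10}\le\epsilon^{K-1}. \tag{12}$$

**Proof of part 1.** The case $L=1$ is immediate. Otherwise take $K=0$ and $\tau=L-1=o(\ell^2)$. Kolmogorov's inequality gives $\mathbb P(\mathcal E_0)\to1$.

On $\mathcal E_0$, estimate (11) gives $G=BP=B_0+O(\ell^2\epsilon^{3/10})$. Every diagonal entry of $B_0$ has modulus at least $\epsilon^{1/20}$. Hence $G_{jj}^2/|G_j|^2\to1$ in probability, and $T\to I$.

**An anti-concentration estimate.** Let $J$ be the product of $n$ steps. We claim that, uniformly over unit vectors $b$ and $u$,

$$\mathbb P\big(|b^TJu|\ge\epsilon^{n/2}\big)\to1. \tag{13}$$

The quantity $b^TJu$ is a polynomial of degree $n$ in $n^2$ slopes, with one monomial for each path. Join a largest coordinate of $u$ to a largest coordinate of $P^Tb$ in $n-1$ moves, with pauses allowed. This is possible by strong connectivity, and it gives a coefficient of modulus at least $c\,\epsilon^{(n-1)/2}$.

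Polynomials $\Pi$ of this form with largest coefficient of modulus one make up a compact set. Each vanishes with probability zero, since the slopes have a density. Therefore $\sup_\Pi\mathbb P(|\Pi|\le t)\to0$ as $t\to0$, which proves (13). Clearly we also have $\mathbb P(\|J\|\le\epsilon^{-1/2})\to1$.

**Proof of part 2.** Take $\tau=\lceil\ell^2\rceil$ and $K=n+3$. By Donsker's theorem and the full support of Brownian motion, $\liminf_{\epsilon\to0}\mathbb P(\mathcal E_K)>0$. On $\mathcal E_K$, estimate (12) gives

$$B=s_1\big(ab^T+O(\epsilon^{n+2})\big)$$

for some unit vectors $a$ and $b$.

Start two copies of the chain from arbitrary unit vectors $u$ and $u'$. Apply to both the same matrix $J'BJ$, where $J$ and $J'$ are independent $n$-step products, independent of $B$. Condition on $B$. By (13), with probability tending to one, the numbers $b^TJu$, $b^TJu'$ and all the $(J'a)_i$ have modulus at least $\epsilon^{n/2}$, and $\|J\|\|J'\|\le\epsilon^{-1}$. In that case

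$$(J'BJu)_i=s_1\,(b^TJu)\,(J'a)_i\,\big(1+O(\epsilon)\big)\qquad\text{for every }i,$$

and likewise for $u'$. The two resulting vectors are proportional up to a factor $1+O(\epsilon)$ in each coordinate.

Since $\xi$ has a density, the laws of $\xi$ and $(1+O(\epsilon))\xi$ are at total variation distance $o(1)$. We can therefore couple the slopes of one further step so that the two vectors become exactly proportional, with probability tending to one.

Thus any two starting lines can be made to coalesce within $\tau+2n+1$ steps, with probability at least a constant $c>0$ independent of $\epsilon$ and of the lines. Repeating the attempt gives

$$|T_{ij}-T_{ij'}|\le(1-c)^{\lfloor(L-1)/(\tau+2n+1)\rfloor}\longrightarrow0 .$$

Finally, $T$ is circulant by translation invariance, so its rows sum to one as its columns do. Hence $T_{ij}\to1/n$. ∎
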